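# WHERE THE GRADIENT PROJECTION METHOD TERMINATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a smooth convex problem in a Hilbert space has a weakly sharp solution set, the gradient projection method stops at a solution. We ask how far this solution can be from the one nearest to a feasible initial point. The answer is governed by the ratio $\omega$ of the initial objective gap to the lower bound that weak sharpness gives for it. For affine objectives, we find the closure of the set of possible terminal positions in closed form, for every $\omega>1$. The same region is exact for the proximal point method. For other smooth convex objectives, it is valid up to an explicit error that vanishes with the step sizes. For step sizes with divergent sum that stay below a fixed fraction of $2/L$, where $L$ is the Lipschitz constant of the gradient, the worst-case distance from the initial point to the terminal point is $2-(\pi^2+o(1))/\ln\omega$ times the distance to the solution set.

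**Keywords.** Gradient projection method; Finite termination; Weak sharpness; Nearest solution; Proximal point method.

**2020 Mathematics Subject Classification.** 90C25, 47J25, 65K05.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient. We study the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in C, \tag{1.1}$$

with optimal value $f^*$ and solution set $S\neq\emptyset$, and the gradient projection method [9, 13]

$$x_k=P_C\big(x_{k-1}-\gamma_k\nabla f(x_{k-1})\big),\qquad k=1,2,\dots. \tag{1.2}$$

Suppose that $S$ is weakly sharp with modulus $\alpha$ [7]. Then (1.2) reaches $S$ in finitely many iterations under the usual step-size conditions [16]. Al-Homidan, Ansari and Nguyen [1] bounded the number of iterations under strong pseudomonotonicity, which forces $S$ to be a single point. Matsushita [15] removed this hypothesis and gave two bounds, one in terms of $f(x_0)-f^*$ and one in terms of $\operatorname{dist}(x_0,S)$.

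Once $S$ may contain many points, it is natural to ask *at which solution the method stops*. Let $x_0\in C\setminus S$, denote the terminal point by $\bar x$, and put

$$a=P_S(x_0),\qquad d=\|x_0-a\|.$$

We show that the position of $\bar x$ is controlled by the quotient of the two quantities used in [15]. Let $\omega>1$ satisfy

$$f(x_0)-f^*\le\omega\,\alpha d. \tag{1.3}$$

Two general estimates are known. Fejér monotonicity gives $\|\bar x-a\|\le d$ and $\|\bar x-x_0\|\le2d$ [2]. For affine $f$, where (1.2) is the proximal point method, the standard argument with a Łojasiewicz inequality (see [4]) bounds the length of the path by $\omega d$. In that case the two estimates together give

$$\|\bar x-a\|\le\min\big\{1,\sqrt{\omega^2-1}\big\}\,d. \tag{1.4}$$

Lemaire [12] studied the limit of the steepest descent flow, and path lengths are estimated in [11, 14]. We know of no earlier sharp bound on the terminal point under weak sharpness.

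For affine $f$, we prove that

$$\|\bar x-a\|\le \sin\delta\;e^{-\delta\cot\delta}\,d,\qquad\text{where}\quad \omega=\cos\delta\;e^{\delta\tan\delta},\quad 0<\delta<\frac\pi2, \tag{1.5}$$

and that the constant is optimal for every $\omega$. For example, at $\omega=\sqrt2$ the constant in (1.4) is $1$, while the optimal one is about $0.29$. More generally, we find the optimal bound for each value of the angle between $\bar x-a$ and $x_0-a$. The extremal path is an arc of a logarithmic spiral followed by a segment.

For general $f$ and $L\gamma_k\le\lambda<2$, these bounds hold up to an explicit error, of order $\lambda\sqrt{\ln(1/\lambda)}\,d$ as $\lambda\to0$. For each fixed $\lambda<2$, we also determine the exact asymptotic gain over both Fejér bounds as $\omega\to\infty$. The step sizes are always assumed to have divergent sum.

Section 2 contains notation and defines the optimal bound. Section 3 proves the estimates and their sharpness, and Section 4 concludes.

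## 2. PRELIMINARIES

We write $P_C$ for the metric projection, $N_C$ for the normal cone and $\iota_C$ for the indicator function of $C$. We allow $L=0$, which means that $f$ is affine.

**Lemma 2.1.** ([3, Chapter 18]) *For all $x,y\in H$,*

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|x-y\|^2,$$

$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$

Let $F:H\to[0,\infty]$ be convex and lower semicontinuous, with $S=F^{-1}(0)\ne\emptyset$. Following [7], we call $S$ *weakly sharp with modulus* $\alpha>0$ if

$$F(x)\ge\alpha\operatorname{dist}(x,S)\qquad(\forall x\in H). \tag{2.1}$$

For (1.1) we take $F=f-f^*+\iota_C$. Then (2.1) is equivalent to the condition on cones used in [15]; see [1, 7]. Testing the subgradient inequality at $P_S(x)$ shows that

$$\|\xi\|\ge\alpha\qquad(x\notin S,\ \xi\in\partial F(x)). \tag{2.2}$$

The resolvent $J_\gamma=(I+\gamma\partial F)^{-1}$ is nonexpansive [3]. The proximal point method is

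$$y_0=x_0,\qquad y_k=J_{\gamma_k}(y_{k-1}). \tag{2.3}$$

For $\omega>1$ and $\theta\in[\pi/2,\pi]$, define $\varphi\in(0,\pi/2)$ and $R(\omega,\theta)$ by

$$\omega=\sin\varphi\;e^{(\theta-\varphi)\cot\varphi},\qquad R(\omega,\theta)=\cos\varphi\;e^{-(\theta-\varphi)\tan\varphi}. \tag{2.4}$$

**Lemma 2.2.** *The function $R$ is well defined and continuous. It decreases in $\theta$, and it increases from $0$ to $1$ as $\omega$ runs through $(1,\infty)$. Moreover,*

$$R(\omega,\theta)=1-\frac{\theta^2+o(1)}{\ln\omega}\qquad(\omega\to\infty).$$

*Proof.* For fixed $\theta$, the logarithms of the right-hand sides in (2.4) have $\varphi$-derivatives $-(\theta-\varphi)/\sin^2\varphi$ and $-(\theta-\varphi)/\cos^2\varphi$. The first right-hand side thus decreases from $\infty$ to $1$, and the second from $1$ to $0$. Implicit differentiation gives $\partial_\theta\ln R=-2\tan\varphi$. Finally, as $\varphi\to0$, we have $\ln\omega=(\theta+o(1))/\varphi$ and $\ln R=-(\theta+o(1))\varphi$. □

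With $\delta=\pi/2-\varphi$, the constant in (1.5) is $R(\omega,\pi/2)$. For $b\ne a$, let $\theta(b)\in[0,\pi]$ be the angle between $b-a$ and $x_0-a$. We define

$$\Omega_\omega=\{a\}\cup\big\{b\ne a:\ \theta(b)\ge\pi/2,\ \ \|b-a\|\le R(\omega,\theta(b))\,d\big\}.$$

Our hypothesis on (1.2) is the following.

**(A)** $S$ is weakly sharp with modulus $\alpha$, $x_0\in C\setminus S$, $\gamma_k>0$, $\sum_k\gamma_k=\infty$, and $L\gamma_k\le\lambda<2$ for all $k$.

This covers both step-size ranges of [15]. If $f$ is affine, we may take $L=\lambda=0$, so that the step sizes need no upper bound. We put $\beta=1-\lambda/2$.

## 3. THE TERMINAL POINT OF THE GRADIENT PROJECTION METHOD

We begin with two lemmas. The first will compare the rotation of the path about $a$ with its progress towards $a$. Fix $\varphi\in(0,\pi/2)$, let $\mu=\tan\varphi$, and define for $q>0$

$$m(q)=\begin{cases}q/\sqrt{1-q^2},&q\le\sin\varphi,\\ \mu,&q>\sin\varphi,\end{cases}\qquad w(q)=\frac{2\mu\,m(q)-m(q)^2}{q}.$$

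The function $w$ is positive, bounded and continuous. For $\omega>1$, direct integration gives

$$\int_0^\omega w(q)\,dq=2\mu\varphi+\ln\cos\varphi+\mu^2\ln\frac{\omega}{\sin\varphi}. \tag{3.1}$$

**Lemma 3.1.** *If $q>0$, $0<c\le1$ and $\sigma\ge\max\{1,q/c\}$, then*

$$2\mu\sqrt{1-c^2}-c\le w(q)(\sigma-qc).$$

*Proof.* If $c=1$, the left-hand side is negative and the right-hand side is nonnegative. Let $c<1$, and write $n=c/\sqrt{1-c^2}$ and $m=m(q)$.

Suppose that $c\le q$. Then either $m=\mu$ or $n\le m\le\mu$. In both cases $2\mu n-n^2\le2\mu m-m^2$, so

$$2\mu\sqrt{1-c^2}-c=\frac{c}{n^2}(2\mu n-n^2)\le w(q)\frac{qc}{n^2}=w(q)\Big(\frac qc-qc\Big)\le w(q)(\sigma-qc).$$

Suppose that $q<c<1$, and let $\psi(c)=2\mu\sqrt{1-c^2}-c-w(q)(1-qc)$. The first case, with $c=q$ and $\sigma=1$, gives $\psi(q)\le0$. On $[q,1)$ we have $n\ge m$, and hence

$$\psi'(c)=-2\mu n-1+2\mu m-m^2<0.$$

Therefore $\psi(c)\le0$, and the claim follows from $\sigma\ge1$. □

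For the sequence (1.2), put

$$t_k=\sum_{j=1}^k\gamma_j,\qquad s_k=\|x_{k-1}-x_k\|,\qquad\sigma_k=\frac{s_k}{\gamma_k},\qquad r_k=\|x_k-a\|,$$

with $t_0=0$, and let $\sigma(t)=\sigma_k$ on $(t_{k-1},t_k]$. We also write

$$g_k=\nabla f(x_{k-1})-\nabla f(x_k),\qquad \eta_k=\langle g_k,x_{k-1}-x_k\rangle,$$

$$e_k=f(x_k)-f(x_{k-1})-\langle\nabla f(x_{k-1}),x_k-x_{k-1}\rangle.$$

Lemma 2.1 gives

$$0\le e_k\le\eta_k\le Ls_k^2,\qquad e_k\le\frac L2s_k^2,\qquad\|g_k\|^2\le L\eta_k. \tag{3.2}$$

The second lemma collects estimates of known types. Part (ii) quantifies the monotonicity of residuals used in [18]. Parts (iii) and (iv) adapt the weighted energy estimates of Brézis [5] and Güler [10], starting from an inequality like [15, Lemma 3.1].

**Lemma 3.2.** *Assume* (A). *For $k\ge1$ and $0\le p\le n$, the following hold.*

(i) $r_{k-1}^2-r_k^2\ge\beta s_k^2$ *and* $f(x_{k-1})-f(x_k)\ge\beta\gamma_k\sigma_k^2$.

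(ii) $x_k=J_{\gamma_k}(x_{k-1}-\gamma_kg_k)$ *and* $2\beta\eta_k\le\gamma_k(\sigma_k^2-\sigma_{k+1}^2)$.

(iii) $\displaystyle\int_{t_p}^{t_n}2(t-t_p)\sigma(t)^2\,dt\le r_p^2-r_n^2+2\sum_{k=p+1}^n(t_k-t_p)e_k$.

(iv) $\displaystyle\int_0^{t_n}2t\,\sigma(t)^2\,dt\le\beta^{-2}(d^2-r_n^2)$. *This needs $L\gamma_k\le\lambda$ only for $k\le n$.*

(v) *There is a first index $N$ with $x_N\in S$, and $t_{N-1}\le d/(\alpha\beta)$. All later iterates equal $\bar x:=x_N$.*

*Proof.* Let $v_k=(x_{k-1}-x_k)/\gamma_k$ and $n_k=v_k-\nabla f(x_{k-1})$, so that $n_k\in N_C(x_k)$. For $y\in C$, convexity gives

$$\langle v_k,x_k-y\rangle\ge\langle\nabla f(x_{k-1}),x_k-y\rangle\ge f(x_k)-f(y)-e_k. \tag{3.3}$$

Taking $y=x_{k-1}$ and $y=a$, we obtain

$$f(x_{k-1})-f(x_k)\ge\gamma_k\sigma_k^2-e_k, \tag{3.4}$$

$$r_{k-1}^2-r_k^2=s_k^2+2\gamma_k\langle v_k,x_k-a\rangle\ge s_k^2+2\gamma_k\big(f(x_k)-f^*-e_k\big). \tag{3.5}$$

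(i) The second inequality follows from (3.2) and (3.4). For the first, let $u=\nabla f(x_{k-1})-\nabla f(a)$. By (3.3) and the optimality of $a$, we have $\langle v_k,x_k-a\rangle\ge\langle u,x_k-a\rangle$. The last term is zero if $L=0$. Otherwise, it is at least $\|u\|^2/L-\|u\|s_k\ge-Ls_k^2/4$. Now use the identity in (3.5).

(ii) The vector $\xi_k=v_k-g_k=\nabla f(x_k)+n_k$ belongs to $\partial F(x_k)$, which is the first claim. Since $x_k=P_C(x_k+\gamma_{k+1}n_k)$ and $P_C$ is nonexpansive, we have $\sigma_{k+1}\le\|\xi_k\|$. By (3.2),

$$\sigma_{k+1}^2\le\|\xi_k\|^2=\sigma_k^2-\frac{2\eta_k}{\gamma_k}+\|g_k\|^2\le\sigma_k^2-\frac{2\beta\eta_k}{\gamma_k}. \tag{3.6}$$

(iii) By (3.4), $f(x_k)-f^*\ge\sum_{j=k+1}^n(\gamma_j\sigma_j^2-e_j)$. Insert this in (3.5), sum over $p<k\le n$, and exchange the order of summation.

(iv) Denote the integral by $I_n$. By (3.2),

$$2t_ke_k\le\lambda t_k\gamma_k\sigma_k^2=\frac\lambda2(t_k^2-t_{k-1}^2)\sigma_k^2+\frac\lambda2s_k^2.$$

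Parts (iii) and (i) now give $\beta I_n\le\big(1+\frac{\lambda}{2\beta}\big)(d^2-r_n^2)=(d^2-r_n^2)/\beta$.

(v) Points of $S$ are fixed by (1.2). If $x_n\notin S$, then (2.2) and (3.6) give $\sigma_k\ge\alpha$ for all $k\le n$. Hence $\alpha t_n\le d/\beta$ by (iv). Since $t_n\to\infty$, the claim follows. □

We first locate the terminal point of the proximal point method. The proof follows the quotient of an energy by the distance to $a$. For homogeneous functions, quotients of this kind are the Rayleigh quotients used in the study of gradient flows [6].

**Theorem 3.1.** *Let $F:H\to[0,\infty]$ be convex and lower semicontinuous, and let $S=F^{-1}(0)\neq\emptyset$ satisfy (2.1). Let $x_0\notin S$ satisfy $F(x_0)\le\omega\alpha d$ with $\omega>1$. If $\gamma_k>0$ and $\sum_k\gamma_k=\infty$, then (2.3) terminates at a point of $S\cap\Omega_\omega$.*

*Proof.* Replacing $F$ by $F/\alpha$ and $\gamma_k$ by $\alpha\gamma_k$, we may assume that $\alpha=1$. Let $\xi_k=(y_{k-1}-y_k)/\gamma_k\in\partial F(y_k)$.

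Termination is classical (cf. [8]). If $y_k\notin S$ and $z=P_S(y_{k-1})$, then (2.1) and (2.2) give

$$\|y_{k-1}-z\|^2\ge\|y_k-z\|^2+2\gamma_kF(y_k)+\gamma_k^2\|\xi_k\|^2\ge\big(\operatorname{dist}(y_k,S)+\gamma_k\big)^2.$$

So there is a first index $K$ with $b:=y_K\in S$. Since $\xi_K\in\partial F(b)\subset N_S(b)$, we have $b=P_S(y_{K-1})$. We may assume that $b\ne a$. Then $\theta:=\theta(b)\ge\pi/2$, because $a=P_S(x_0)$ and $b\in S$.

Parametrize the polygon $y_0,y_1,\dots,y_K$ by arc length as $y(s)$, $0\le s\le\ell$. Define $\hat\sigma(s)=\|\xi_k\|$ on the $k$th edge for $k<K$, and $\hat\sigma(s)=1$ on the last edge. Thus $\hat\sigma\ge1$. Put

$$E(s)=\int_s^\ell\hat\sigma.$$

We have $F(y_{K-1})\ge\|y_{K-1}-b\|$ and $F(y_{k-1})-F(y_k)\ge\|\xi_k\|\,\|y_{k-1}-y_k\|$. Hence the value of $E$ at the vertex $y_k$ is at most $F(y_k)$. In particular, $E(0)\le\omega d$.

On each edge,

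$$\hat\sigma(s)\,\langle-y'(s),y(s)-a\rangle\ge E(s). \tag{3.7}$$

Indeed, both sides have derivative $-\hat\sigma$ along the edge, so it suffices to check (3.7) at its end. For $k<K$ it follows there from $\langle\xi_k,y_k-a\rangle\ge F(y_k)$. For $k=K$ it follows from $\xi_K\in N_S(b)$.

Let $r(s)=\|y(s)-a\|$. By (3.7), $r$ is decreasing, so $r\ge\|b-a\|>0$. Put $c=-r'$ and $q=E/r$. Away from the vertices, we have $q>0$, $0<c\le1$ and $\hat\sigma\ge\max\{1,q/c\}$. Moreover,

$$q'=-\frac{\hat\sigma-qc}{r}.$$

The unit vector $(y-a)/r$ moves with speed $\sqrt{1-c^2}/r$, and the length of its path is at least $\theta$. Choose $\varphi$ as in (2.4). Lemma 3.1 gives

$$2\mu\theta-\ln\frac d{\|b-a\|}\le\int_0^\ell\frac{2\mu\sqrt{1-c^2}-c}{r}\,ds\le-\int_0^\ell w(q)\,q'\,ds\le\int_0^\omega w,$$

since $q(0)\le\omega$ and $q(\ell)=0$. By (3.1) and the identity $\mu\ln(\omega/\sin\varphi)=\theta-\varphi$, we conclude that

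$$\ln\frac d{\|b-a\|}\ge\mu(\theta-\varphi)-\ln\cos\varphi=-\ln R(\omega,\theta).\qquad\square$$

We now return to the gradient projection method. Put $\chi(0)=0$ and

$$\chi(\lambda)=\frac\lambda\beta\sqrt{2+2\ln\Big(1+\frac1{2\beta\lambda}\Big)}\qquad(0<\lambda<2).$$

**Theorem 3.2.** *Assume* (A) *and (1.3). Then the terminal point of (1.2) satisfies*

$$\operatorname{dist}(\bar x,\Omega_\omega)\le\chi(\lambda)\,d.$$

*In particular, if $f$ is affine, then $\bar x\in\Omega_\omega$ and (1.5) holds.*

*Proof.* Run (2.3) with $F=f-f^*+\iota_C$ and the same step sizes. By Theorem 3.1, it terminates at some $b\in\Omega_\omega$. Lemma 3.2(ii) and the nonexpansiveness of the resolvents give

$$\|\bar x-b\|\le\sum_k\gamma_k\|g_k\|.$$

If $L=0$, this sum vanishes, and (1.5) follows from Lemma 2.2.

Let $L>0$, and put $b_k=t_k(1+2\beta Lt_k)/(L\gamma_k)$. By (3.2), parts (ii) and (iv) of Lemma 3.2, and summation by parts,

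$$\sum_kb_k\eta_k\le\sum_kt_k\gamma_k\sigma_k^2+\sum_kt_k^2(\sigma_k^2-\sigma_{k+1}^2)\le2\int_0^\infty2t\,\sigma(t)^2\,dt\le\frac{2d^2}{\beta^2}.$$

With $\bar\gamma=\lambda/L$, we have $\gamma_k^2/t_k\le\min\{\bar\gamma,\bar\gamma^2/t_k\}$. Therefore

$$\sum_k\frac{L\gamma_k^2}{b_k}\le L^2\int_0^\infty\frac{\min\{\bar\gamma,\bar\gamma^2/t\}}{1+2\beta Lt}\,dt\le\lambda^2\Big(1+\ln\Big(1+\frac1{2\beta\lambda}\Big)\Big).$$

Since $\|g_k\|\le\sqrt{L\eta_k}$, the Cauchy–Schwarz inequality completes the proof. □

The next theorem shows that $\Omega_\omega$ cannot be made smaller.

**Theorem 3.3.** *Let $\omega>1$, $\theta\in[\pi/2,\pi]$ and $0<\varepsilon<1$. There are a closed convex cone $C\subset\mathbb R^3$, a linear function $f$ and a point $x_0\in C\setminus S$ with the following properties.*

(1) *$S$ is weakly sharp with a modulus $\alpha\ge1/2$, (1.3) holds, and $1\le d\le1+\varepsilon$.*

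(2) *$S$ is a ray issuing from $a$, and its angle with $x_0-a$ is within $\varepsilon$ of $\theta$.*

(3) *If $0<\gamma_k\le\gamma$ and $\sum_k\gamma_k=\infty$, then*

$$\big|\,\|\bar x-a\|-R(\omega,\theta)\,\big|\le\sqrt{\gamma\omega}.$$

*Proof.* We first construct a planar gradient flow. Take $\varphi$ from (2.4), use polar coordinates $(\varrho,\vartheta)$ in $\mathbb R^2$, and let $S_0$ be the closed ray $\vartheta=0$. On the closed upper half-plane, define $h_0=\varrho\,Q(\vartheta)$, where

$$Q(\vartheta)=\begin{cases}\sin\vartheta,&0\le\vartheta\le\varphi,\\ \sin\varphi\;e^{(\vartheta-\varphi)\cot\varphi},&\varphi\le\vartheta\le\pi.\end{cases}$$

The function $Q$ is increasing and continuously differentiable, $Q(\theta)=\omega$, and $Q+Q''\ge0$ on both pieces. Hence $h_0$ is convex. It lies above its linear piece $\varrho\sin\vartheta$, and so $Q\ge1$ on $[\pi/2,\pi]$. It follows that $h_0\ge\operatorname{dist}(\cdot,S_0)$. Define

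$$h(u)=\max\Big\{\operatorname{dist}(u,S_0),\ \sup_v\,\langle\nabla h_0(v),u\rangle\Big\}\qquad(u\in\mathbb R^2),$$

where $v$ ranges over the open upper half-plane. This is a sublinear extension of $h_0$ with zero set $S_0$ and a finite Lipschitz constant $G$.

Let $y(t)$ solve $y'=-\nabla h_0(y)$, starting from $(\varrho,\vartheta)=(1,\theta)$. The equations are $\varrho'=-Q$ and $\varrho\vartheta'=-Q'$. The curve follows the spiral $\varrho=e^{-(\theta-\vartheta)\tan\varphi}$ until $\vartheta=\varphi$, and then moves perpendicularly to $S_0$. Its speed is at least $1$, so it reaches $S_0$ in finite time, at distance $R(\omega,\theta)$ from the origin. We keep it constant afterwards. Then $-y'\in\partial h(y)$ almost everywhere.

For $M\ge1$, set

$$C=\{(u,z)\in\mathbb R^2\times\mathbb R:h(u)\le Mz\},\qquad f(u,z)=Mz,\qquad x_0=(y(0),\omega/M).$$

Then $S=S_0\times\{0\}$, $a=0$ and $d=\sqrt{1+\omega^2/M^2}$. On $C$ we have $\operatorname{dist}((u,z),S)^2\le(M^2+1)z^2$, so we may take $\alpha=M/\sqrt{M^2+1}$. Since $\alpha d\ge1$ and $f(x_0)-f^*=\omega$, (1.3) holds. Thus (1) and (2) hold for large $M$.

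To prove (3), write $x_k=(u_k,z_k)$ and $h_k=h(u_k)$. If $x_{k-1}$ lies on the boundary of $C$, then $x_{k-1}-\gamma_k(0,M)\notin C$. By induction, every iterate lies on the boundary, and

$$x_{k-1}-\gamma_k(0,M)-x_k=\gamma_k'(\xi_k,-M)$$

for some $\gamma_k'>0$ and $\xi_k\in\partial h(u_k)$. This gives $u_{k-1}-u_k=\gamma_k'\xi_k$ and

$$0\le\gamma_k-\gamma_k'=\frac{h_{k-1}-h_k}{M^2}\le\frac{G^2}{M^2}\,\gamma_k'.$$

Hence $\gamma_k'\le\gamma$ and $\sum_k\gamma_k'=\infty$.

We compare $\{u_k\}$ with the flow by the argument of [17]. Let $U(t)$ interpolate the points $u_k$ linearly on consecutive intervals of lengths $\gamma_k'$. On the $k$th interval, $\langle\xi_k,U-u_k\rangle\ge0$. The two subgradient inequalities therefore give

$$\frac12\frac{d}{dt}\|U-y\|^2=\langle\xi_k,y-U\rangle+\langle-y',U-y\rangle\le h(U)-h_k.$$

By convexity, the integral of the right-hand side over this interval is at most $\gamma_k'(h_{k-1}-h_k)/2$. Summing, we get $\|U(t)-y(t)\|^2\le\gamma\omega$ for all $t$. Letting $t\to\infty$ proves (3). □

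**Remark 3.1.** Apply Theorem 3.3 with each $\omega'\in(1,\omega]$ in place of $\omega$. By Lemma 2.2, every pair $(\rho,\theta)$ with $\pi/2\le\theta\le\pi$ and $0\le\rho\le R(\omega,\theta)$ is then a limit of pairs $(\|\bar x-a\|/d,\ \theta(\bar x))$ arising from linear objectives that satisfy (1.3). Thus $\Omega_\omega$ describes exactly the closure of the possible terminal positions for affine objectives. Since (1.2) and (2.3) coincide in these examples, the same is true for the proximal point method.

Theorem 3.2 is informative only when $\lambda$ is small. Our last theorem covers every $\lambda<2$, and shows that the leading terms of the worst case do not depend on $\lambda$.

**Theorem 3.4.** *Fix $\lambda\in[0,2)$. Among all problems and sequences satisfying* (A), *consider either of the following classes:*

(a) *those with $f(x_0)-f^*\le\nu\alpha d$;*

(b) *those with constant step size that terminate within $\nu$ iterations.*

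*Over either class, as $\nu\to\infty$,*

$$\sup\frac{\|\bar x-a\|}{d}=1-\frac{\pi^2/4+o(1)}{\ln\nu},\qquad\sup\frac{\|\bar x-x_0\|}{d}=2-\frac{\pi^2+o(1)}{\ln\nu}.$$

*Proof.* Put $\Lambda=\ln\nu$. All terms $o(\cdot)$ below are uniform over the class.

For the lower bounds, apply Theorem 3.3 with $\omega=\nu/\Lambda^5$, $\varepsilon=\Lambda^{-2}$, the constant step size $\gamma=1/(\omega\Lambda^4)$, and $\theta=\pi/2$ or $\theta=\pi$. Lemma 3.2(v) with $\beta=1$ gives $N\le1+4/\gamma\le\nu$ for large $\nu$. So these examples belong to both classes. Since $\sqrt{\gamma\omega}=\Lambda^{-2}$ and $\ln\omega=(1+o(1))\Lambda$, Lemma 2.2 gives both lower bounds.

For the upper bounds, rescale so that $d=1$. We may assume that $\bar x\ne a$. Put $r=\|\bar x-a\|$, $B=1-r^2$ and $\theta=\theta(\bar x)$. We first show that

$$\sum_ks_k\le(1+o(1))\sqrt{B\Lambda/2}+o(1). \tag{3.8}$$

By Lemma 3.2(i), each single step satisfies

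$$s_k\le\sqrt{B/\beta}=o\big(\sqrt{B\Lambda}\big). \tag{3.9}$$

Let $T=t_{N-1}$, so that $\sum_ks_k=s_N+\int_0^T\sigma$.

In case (a), let $\tau=1/(\alpha\nu\Lambda)$. Parts (i) and (v) of Lemma 3.2 give

$$\int_0^\tau\sigma\le\Big(\tau\int_0^\infty\sigma^2\Big)^{1/2}\le(\beta\Lambda)^{-1/2},\qquad \frac T\tau\le\frac{\nu\Lambda}\beta.$$

In case (b), let $\tau=\gamma_1$. Then $\int_0^\tau\sigma=s_1$ and $T/\tau\le\nu$. In both cases, it remains to estimate $\int_\tau^T\sigma$ when $T>\tau$, and we know that $\ln(T/\tau)\le(1+o(1))\Lambda$.

If $L=0$, then (3.8) follows from Lemma 3.2(iv) with $\beta=1$ and the Cauchy–Schwarz inequality. Suppose that $L>0$. Let $i\ge0$ be the last index with $Lt_i\le1/\Lambda$, and let $j$ be the first index with $Lt_j\ge\Lambda$.

The first $i$ step sizes satisfy $L\gamma_k\le1/\Lambda$. Lemma 3.2(iv), with $1/\Lambda$ in place of $\lambda$, gives

$$\int_0^{t_i}2t\,\sigma^2\,dt\le(1+o(1))(1-r_i^2).$$

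For the steps after $j$, we use (3.2), parts (ii) and (iv) of Lemma 3.2, and $\gamma_k<2/L$:

$$2\sum_{k>j}(t_k-t_j)e_k\le\frac2{\beta L}\sum_{k>j}(t_k-t_j)(\sigma_k^2-\sigma_{k+1}^2)=\frac2{\beta L}\int_{t_j}^\infty\sigma^2\le\frac B{\beta^3\Lambda}.$$

Since $t-t_j\ge(1-1/\Lambda)t$ for $t\ge\Lambda t_j$, Lemma 3.2(iii) yields

$$\int_{\Lambda t_j}^\infty2t\,\sigma^2\,dt\le(1+o(1))(r_j^2-r^2)+o(B).$$

Let $D=(0,t_i]\cup[\Lambda t_j,\infty)$. As $r_j\le r_i$, we obtain $\int_D2t\,\sigma^2\,dt\le(1+o(1))B$. Hence

$$\int_{D\cap[\tau,T]}\sigma\le\Big(\int_D2t\,\sigma^2\,dt\Big)^{1/2}\Big(\int_\tau^T\frac{dt}{2t}\Big)^{1/2}\le(1+o(1))\sqrt{B\Lambda/2}.$$

The rest of $(0,\infty)$ is covered by the single step $(t_i,t_{i+1}]$ and by the interval $[1/(\Lambda L),\ \Lambda(\Lambda+2)/L]$. By Lemma 3.2(iv) and the Cauchy–Schwarz inequality, the integral of $\sigma$ over this interval is $O(\sqrt{B\ln\Lambda})$. Together with (3.9), this proves (3.8).

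We next claim that

$$r\le1-\frac{\theta^2-o(1)}{\Lambda}. \tag{3.10}$$

Since $r\le1-B/2$, this is clear if $B\ge2\pi^2/\Lambda$. Otherwise, $r=1-o(1)$, and $\max_ks_k=o(1)$ by (3.9). The angle $\theta_k$ between $x_{k-1}-a$ and $x_k-a$ satisfies $2r\sin(\theta_k/2)\le s_k$. Thus

$$\theta\le\sum_k\theta_k\le(1+o(1))\sum_ks_k\le\sqrt{B\Lambda/2}+o(1),$$

and (3.10) follows.

Since $\theta\ge\pi/2$, (3.10) gives the first upper bound. If $\theta\ge\pi-\Lambda^{-1/4}$, the second follows from (3.10) and $\|\bar x-x_0\|\le1+r$. For smaller $\theta$ and large $\nu$,

$$\|\bar x-x_0\|\le2\sin(\theta/2)\le2\cos(\Lambda^{-1/4}/2)\le2-\pi^2/\Lambda.\qquad\square$$

**Remark 3.2.** The error term in Theorem 3.2 cannot be omitted. Let $0<\lambda\le2$ and $M\ge1/\lambda$, and take

$$C=\mathbb R_+^2,\qquad f(u,z)=Mz+\tfrac14\max\{z-u,0\}^2,\qquad x_0=(0,1),\qquad\gamma_k=\lambda.$$

Here $L=1$, $\alpha=M$, $a=0$, $d=1$, and (1.3) holds with $\omega=1+1/(4M)$. The method terminates at $x_1=(\lambda/2,0)$, while $\Omega_\omega$ shrinks to $\{a\}$ as $M\to\infty$. Hence $\chi(\lambda)$ cannot be replaced by a number smaller than $\lambda/2$. For $\lambda=2$, the example gives $\|\bar x-a\|=d$ after one iteration, so the restriction $\lambda<2$ in Theorem 3.4 is necessary.

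## 4. CONCLUSIONS

Under weak sharpness, the quotient $(f(x_0)-f^*)/(\alpha\operatorname{dist}(x_0,S))$ controls which solution the gradient projection method selects from a feasible initial point. We found the exact region of terminal positions, up to closure, for affine objectives and for the proximal point method. For general smooth convex objectives and $L\gamma_k\le\lambda<2$, we obtained the same region up to an explicit error, and the sharp asymptotic constants $\pi^2/4$ and $\pi^2$. We have not determined the exact region for general objectives when both $\omega$ and $\lambda>0$ are fixed.
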